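# STOCHASTIC SEARCHING ON THE LINE FOR A MOVING POINT: THE ASYMPTOTIC COST OF TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning mechanism must stay close to an unknown point of $[0,1]$. After each guess it is told on which side the point lies, and the answer is correct with probability at least $p$, where $1/2<p<1$. Oommen proved that a random walk is asymptotically optimal when the point is at rest. We let the point move arbitrarily. If its expected path length over $T$ steps is at most $v\ge1$, we show that the minimax total error is $(1+o(1))\,v\ln(T/v)/D$ as $T/v\to\infty$, where $D=(2p-1)\ln\frac{p}{1-p}$. A deterministic scheme that knows $p$, but neither $v$ nor $T$, comes asymptotically within a factor $1+\varepsilon$ of this value, and does better when the motion is spread evenly in time. If the probability of a correct answer is constant but unknown, the guarantee survives with an additive $O(\ln^2T)$. For error-free answers the minimax total error is $(1+o(1))\,v\ln(T/v)/\ln\ln(T/v)$.

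## I. INTRODUCTION

Suppose that a robot is looking for a point $\lambda^*$ of the unit interval, and that its only guide is an environment which says "left" or "right" and is sometimes wrong. This is the Stochastic Point Location Problem of Oommen [1]. His scheme moves its guess $\lambda(t)$ by $1/N$ in the advised direction. His main theorem says that $E[\lambda(t)]\to\lambda^*$ when first $t$ and then $N$ tend to infinity.

The problem was proposed as a model for tuning a parameter of an optimization algorithm. The best value of such a parameter may change while the algorithm runs, and a fixed resolution then serves poorly. If the point travels a distance $v$ in $T$ steps, the worst-case total error of the walk is at least of order $\sqrt{vT}$, whatever $N$ is (Section II.1).

In this paper we extend asymptotic optimality to every motion of sublinear path length, and we determine the best possible error together with its leading constant. Theorem I gives a scheme that needs a lower bound on the probability of a correct answer and no information about the motion. Theorem II shows that its leading term is optimal up to a factor $1+\varepsilon$. Theorem III treats a constant but unknown probability, which is the setting of [1]. Theorem IV settles the error-free case, where the order of the error is different.

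A point at rest is by now well understood. Faster learning automata appear in [2,3]. Bayesian bisection converges exponentially [4,5], sharp query bounds are given in [6,7], and bounded total error is known even in higher dimensions [8]. We claim nothing new for that case.

Less is known about a moving point. Learning schemes for changing environments have been proposed, for instance in [9], and mistake bounds for a target moving in a finite graph are proved in [10]. Gradient descent with a tuned step gives total error of order $\sqrt{vT}$ [11]. The closest result that we know is due to Paes Leme, Sivan, Teng and Worah [12, Theorem 6.4]. For *error-free* answers and arbitrary unknown motion they obtain average error $\tilde O((v/T)\log T)$, where $\tilde O$ hides powers of $\log(T/v)$ and an additive $o(1)$. Our bound tolerates faulty answers, has no factor $\log T$, and has the optimal constant.

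Several ingredients are borrowed. Lengthening the step after a success and shortening it otherwise is familiar from adaptive delta modulation [13] and RPROP [14]. Bounding the sum of the steps by the progress made is standard in direct search [15]. The proof of Theorem II adapts the change-of-measure argument of quickest detection [16], and the same form of error, with a Kullback–Leibler constant, is known for filtering a slowly switching finite Markov chain [17]. Our main contribution is the matching upper bound: to leading order, an adversarial point in a continuum is no harder to follow than one that switches between two known positions.

The device behind this bound is to let the step grow geometrically but decay only polynomially. Long climbs of the step are then rare on every sample path, which removes the need to estimate how much the point moves.

## II. THE STOCHASTIC POINT LOCATION PROBLEM FOR A MOVING POINT

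At step $t=1,2,\dots$ the environment places the point at $\lambda^*(t)\in[0,1]$. Its choice may be random and may depend on the entire past. The mechanism, which has seen only the earlier answers, guesses $\lambda(t)\in[0,1]$ and receives an answer $\pm1$. The correct answer is $+1$ if $\lambda^*(t)\ge\lambda(t)$, and $-1$ otherwise.

The environment has *effectiveness* $p$ if each answer is correct with conditional probability at least $p$, given everything that precedes it. It is *exact* if this probability always equals $p$. For $1/2<p<1$ we write
$$q=1-p,\qquad \mu=p-q,\qquad D=D(p)=\mu\ln(p/q).$$

For a horizon $T$, let $\delta_t=|\lambda^*(t+1)-\lambda^*(t)|$ for $t<T$, and let $\delta_T=0$. Put
$$L_T=\sum_{t\le T}|\lambda(t)-\lambda^*(t)|,\qquad V=\sum_{t\le T}\delta_t,\qquad K=\sum_{t\le T}\frac{\delta_t}{V}\ln\frac{T\delta_t}{V},$$
with $0\ln0=0$, and with $K=0$ if $V=0$. Thus $L_T$ is the total error and $V$ is the path length. The number $K$ is the relative entropy of $(\delta_t/V)$ with respect to the uniform distribution, so it measures how concentrated in time the motion is. Since $\delta_t\le1$, we have $0\le K\le\ln(T/V)$.

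We now define the scheme $\mathcal A(p,\varepsilon)$. Choose $\gamma\in(0,1/2)$ with $(1+\gamma)^2/(1-\gamma)^2<1+\varepsilon$, and put $a=1+\gamma$ and $b=\gamma/8$. For an integer $m$ let
$$k=\lceil\gamma m\rceil,\qquad \ell=k+m,\qquad G=\tfrac18e^{(1-\gamma)Dm},$$
$$\beta=(1-\gamma)\ln G+\gamma\ln b,\qquad \beta'=\beta/a-1,\qquad \rho=e^{-\mu^2k/2}+e^{-\gamma^2\mu^2m/2}.$$
As $m\to\infty$ we have $\rho\to0$ and $\ell/\beta'\to(1+\gamma)^2/((1-\gamma)^2D)$. We can therefore fix $m$ so that
$$\beta'\ge1,\qquad \rho^\gamma\le\tfrac14,\qquad \ell/\beta'\le(1+\varepsilon)/D. \tag{1}$$
In particular $\beta\ge2$ and $G>1$.

The scheme works in rounds $i=0,1,\dots$ of $\ell$ steps each. It keeps a centre $c_i$ and a stride $s_i$, starting from $c_0=1/2$ and $s_0=1$. Round $i$ is as follows.

(i) Guess $c_i$ for $k$ steps. Let $\sigma_i\in\{\pm1\}$ be the majority answer, with ties resolved as $+1$.

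(ii) Let $z_i=c_i+\sigma_is_i$, and guess the point of $[0,1]$ nearest to $z_i$ for $m$ steps. The round *succeeds* if $z_i\in[0,1]$ and $\sigma_i$ times the sum of these $m$ answers is at least $(1-\gamma)\mu m$. Let $I_i$ be the indicator of success.

(iii) Set
$$c_{i+1}=c_i+I_i\sigma_is_i,\qquad s_{i+1}=\max\Big\{I_i\min(1,Gs_i),\ \ b\max_{j\le i}\frac{s_j}{(i+1-j)^a}\Big\}. \tag{2}$$

By construction $0<s_i\le1$, and
$$s_i\ge b\,(i-j)^{-a}s_j\qquad\text{for all }j<i. \tag{3}$$

**Theorem I**

Let $1/2<p<1$ and $\varepsilon>0$. There is a constant $C=C(p,\varepsilon)$ such that, in every environment of effectiveness $p$ and for every $T$, the scheme $\mathcal A(p,\varepsilon)$ satisfies
$$E[L_T]\le\frac{1+\varepsilon}{D}\,E[VK]+C\,(1+E[V]). \tag{4}$$

**Proof :**

Since $L_T\le T$, we may assume $T\ge\ell$. Let $n=\lceil T/\ell\rceil$, so that $n\ell\le2T$. After step $T$ we keep the point at rest and let the scheme continue.

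Let $V_i$ be the sum of $\delta_t$ over the steps of round $i$, which includes the move into round $i+1$. Put
$$d_i=|\lambda^*(i\ell+1)-c_i|,\qquad S=\sum_{i<n}s_i.$$
Let $\mathcal F_i$ be generated by everything that precedes the first answer of round $i$. Both $s_i$ and $V_{i-1}$ are $\mathcal F_i$-measurable.

*Step 1: the sum of the strides.* We claim that
$$E[S]\le4G(1+E[V]). \tag{5}$$

Let $J_i$ be the indicator that, among the last $m$ answers of round $i$, the wrong ones outnumber the correct ones by at least $(1-\gamma)\mu m$. Give an answer the value $\xi=1$ if it is wrong and $\xi=-1$ if it is correct. The conditional mean of $(p/q)^\xi$ is at most $q(p/q)+p(q/p)=1$. Markov's inequality, applied to the product of $m$ such factors, gives
$$E[J_i\mid\mathcal F_i]\le e^{-(1-\gamma)Dm}=\frac1{8G}.$$

Suppose that $I_i=1$ and $J_i=0$. Then $\sigma_i$ was the correct answer at some step $t$ among the last $m$. At that step $|\lambda^*(t)-z_i|=|\lambda^*(t)-c_i|-s_i$, and hence $d_{i+1}\le d_i+V_i-s_i$. Using the triangle inequality in the other cases, we always have
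$$d_{i+1}\le d_i+V_i-I_is_i+2J_is_i.$$
Summing and taking expectations,
$$E\sum_{i<n}I_is_i\le1+E[V]+\frac{E[S]}{4G}.$$
Since $b\sum_{u\ge1}u^{-a}\le b(1+1/\gamma)\le1/4$, rule (2) gives $S\le1+S/4+G\sum_{i<n}I_is_i$. Thus $E[S]\le1+E[S]/2+G(1+E[V])$, which proves (5).

*Step 2: long climbs are rare.* For $r\ge1$ let
$$X_r=\{i\ge0:\ i+r<n,\ \ s_{i+r}\ge e^{\beta r}s_i\}.$$
We claim that on every sample path
$$|X_r|\le(e/b)\,r\,n\,e^{-\beta r/a}. \tag{6}$$

Define $\theta>0$ by $b\theta^{-a}=e^{1-\beta r}$, a number which is at most 1. Let
$$M_i=\max_{j\le i}s_je^{-(i-j)/\theta}.$$
Since $x^a\le e^x$ for $x>0$, we have $u^{-a}\ge\theta^{-a}e^{-u/\theta}$ for $u\ge1$. So (3) gives $s_i\ge e^{1-\beta r}M_i$. For $i\in X_r$ it follows that $M_{i+r}\ge s_{i+r}\ge eM_i$.

The sequence $Y_i=\ln M_i+i/\theta$ is the running maximum of $\ln s_j+j/\theta$. It is therefore nondecreasing, and it lies in $[0,n/\theta]$ for $i<n$. Hence
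$$|X_r|\le\sum_{0\le i<n-r}(Y_{i+r}-Y_i)\le rn/\theta.$$
As $1/\theta=(e/b)^{1/a}e^{-\beta r/a}$, this proves (6).

*Step 3: reduction to climbs.* Call round $i$ *far* if $\lambda^*(t)>c_i+s_i$ at all its steps, or $\lambda^*(t)<c_i-s_i$ at all its steps. A far round has $s_i<1$, so round 0 is not far.

If round $j$ is not far, the polygonal path of the point during that round meets $[c_j-s_j,c_j+s_j]$. Then $d_j\le V_j+s_j$ and $d_{j+1}\le V_j+2s_j$. For every $h$ we also have $d_{h+1}\le d_h+V_h+s_h$. Thus, if $i$ is far and $j$ is the last earlier round that is not,
$$d_i\le\sum_{h=j}^{i-1}(V_h+2s_h).$$
Let $W_h$ be the number of $i$ with $h<i<n$ such that rounds $h+1,\dots,i$ are all far. The error in round $i$ is at most $\ell(d_i+V_i+s_i)$, so
$$L_T\le\ell\sum_{h<n}(V_h+2s_h)(2+W_h). \tag{7}$$

Call a round *clean* if more than half of its first $k$ answers are correct, and if among its last $m$ answers the correct ones outnumber the wrong ones by at least $(1-\gamma)\mu m$. By the Azuma–Hoeffding inequality, round $i$ is unclean with probability at most $\rho$, given $\mathcal F_i$.

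A round that is far and clean succeeds. If the next round is also far, the cap at 1 was not reached, so $s_{i+1}\ge Gs_i$. In every case $s_{i+1}\ge bs_i$.

Suppose now that rounds $h+1,\dots,h+1+r$ are far, that $h+1+r<n$, and that at most $\gamma r$ of the rounds $h+1,\dots,h+r$ are unclean. Then $s_{h+1+r}\ge G^{(1-\gamma)r}b^{\gamma r}s_{h+1}$, which means that $h+1\in X_r$. Consequently $W_h\le1+U_h+H_h$, where
$$U_h=\#\{r\ge1:\text{ more than }\gamma r\text{ of rounds }h+1,\dots,h+r\text{ are unclean}\},$$
$$H_h=\#\{r\ge1:\ h+1\in X_r\}.$$
A union bound and (1) give $E[U_h\mid\mathcal F_{h+1}]\le\sum_{r\ge1}2^r\rho^{\gamma r}\le1$. Since $V_h+2s_h$ is $\mathcal F_{h+1}$-measurable, (7) yields
$$E[L_T]\le\ell\,E\Big[4V+8S+2\sum_{h<n}s_hH_h+\sum_{h<n}V_hH_h\Big]. \tag{8}$$

*Step 4: the cost of the climbs.* From $s_h\le s_{h+1}/b$ and the definition of $X_r$,
$$\sum_hs_hH_h\le\frac1b\sum_{r\ge1}e^{-\beta r}\sum_{i\in X_r}s_{i+r}\le\frac Sb. \tag{9}$$

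For the last sum in (8), assume $V>0$ and put $\nu=V/n$. By (6), the pairs $(h,r)$ with $h+1\in X_r$ and $V_h\le\nu e^{\beta'r}$ contribute at most
$$\sum_{r\ge1}\nu e^{\beta'r}|X_r|\le\frac{eV}b\sum_{r\ge1}re^{-r}\le\frac{eV}b.$$
For each $h$, at most $\ln^+(V_h/\nu)/\beta'$ values of $r$ satisfy $V_h>\nu e^{\beta'r}$. We use $x\ln^+(x/\nu)\le x\ln(x/\nu)+\nu/e$, then the convexity of $x\ln x$ within each round, and finally $n\ell\le2T$. This gives
$$\sum_hV_h\ln^+\frac{V_h}\nu\le\sum_t\delta_t\ln\frac{n\ell\,\delta_t}V+\frac Ve\le VK+2V.$$
Therefore
$$\sum_hV_hH_h\le\frac{VK+2V}{\beta'}+\frac{eV}b, \tag{10}$$
which also holds when $V=0$. Substituting (5), (9) and (10) in (8), and using (1), we obtain (4). ∎

By Jensen's inequality, (4) implies
$$E[L_T]\le\frac{1+\varepsilon}D\,v\ln\frac Tv+C(1+v)\qquad\text{whenever }E[V]\le v\le T/e. \tag{11}$$
So the expected average error tends to zero whenever $E[V]=o(T)$. For a point at rest, (4) gives $\sum_{t\ge1}E|\lambda(t)-\lambda^*|\le C$. In that case $\lambda(t)\to\lambda^*$ in mean and with probability 1, with no second limit over a resolution.

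We next show that the term $VK/D$ is necessary, for jumps of every size. Let $R_p(T,v)$ be the infimum over mechanisms of the supremum of $E[L_T]$ over environments of effectiveness $p$ with $E[V]\le v$. The mechanisms may be randomized and may know $p$, $T$ and $v$.

**Theorem II**

Let $1/2<p<1$.

(a) For each $\varepsilon\in(0,1)$ there is $P_0=P_0(p,\varepsilon)$ with the following property. Let $P\ge P_0$ and $n\ge1$ be integers, let $0<\delta\le1$, and let $T=nP$. For every mechanism there is a fixed path, consisting of $n$ jumps of size $\delta$, for which the exact environment gives
$$E[L_T]\ge(1-\varepsilon)\frac{n\delta\ln P}D=(1-\varepsilon)\frac{VK}D.$$

(b) As $T/v\to\infty$, uniformly in $v\ge1$,
$$R_p(T,v)=(1+o(1))\,\frac{v\ln(T/v)}D.$$

**Proof :**

Put $B=\lfloor(1-\varepsilon/2)(\ln P)/D\rfloor$ and $P'=P-B$. Split time into $n$ blocks of length $P$, and let the point alternate between $0$ and $\delta$. In each block it jumps once, just after step $\tau$ of the block. Here $\tau$ is uniform on $\{1,\dots,P'\}$, independently in different blocks. We show that each block has expected error at least $(1-o(1))\delta B$ as $P\to\infty$. Part (a) then follows by averaging over paths.

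Fix a block and number its steps from 1. Condition on the earlier blocks and on the coins of the mechanism. Let $x$ be the old position, and put $u_t=\min(1,|\lambda(t)-x|/\delta)$. The error at step $t$ is at least $\delta u_t$ before the jump, and at least $\delta(1-u_t)$ after it.

Let $Q$ be the law of the answers if no jump occurs, let $Q_j$ be their law when $\tau=j$, and put $w_t=E_Q[u_t]$. We may assume that the expected error in the block is at most $\delta B$. Then $\sum_t\Pr(\tau\ge t)\,w_t\le B$. With $t_1=\lfloor(1-1/\ln P)P'\rfloor$, this gives
$$\sum_{t\le t_1}w_t\le B\ln P. \tag{12}$$

Let $j<t\le j+B$, and let $Z$ be the log-likelihood ratio of $Q_j$ to $Q$ for the answers before step $t$. It is a sum of at most $B$ terms. A term is zero if the two positions have the same correct answer. Otherwise it equals $\pm\ln(p/q)$ and has conditional mean $D$ under $Q_j$. Chebyshev's inequality for the martingale part gives $Q_j(Z>(1-\varepsilon/4)\ln P)=O(1/\ln P)$. Hence
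$$E_{Q_j}[u_t]\le O(1/\ln P)+P^{1-\varepsilon/4}w_t.$$
Sum over $j\le t_1-B$ and $j<t\le j+B$, and use (12). The expected error after the jump is at least
$$\frac\delta{P'}\Big[(1-o(1))(t_1-B)B-P^{1-\varepsilon/4}B^2\ln P\Big]=(1-o(1))\,\delta B.$$
This proves (a).

The upper bound in (b) is (11), since $\varepsilon$ is arbitrary. For the lower bound apply (a) with $n=\lceil v\rceil$, $\delta=v/n$ and $P=\lfloor T/n\rfloor$, leaving the point at rest after step $nP$. ∎

### II.1 Example

Let $p=0.7$, so that $1/D\approx2.95$. A point that makes $n$ jumps of size $\delta$ has $K=\ln(T/n)$. When the jumps are rare and $n\delta\ge1$, the optimal cost is about $2.95\,\delta\ln(T/n)$ per jump. If instead the point moves at most $\delta$ per step, then $VK\le V\ln(T\delta/V)\le T\delta/e$. The same scheme, without being told $\delta$, then has average error $O(\delta+1/T)$.

For comparison, consider the walk of [1] with resolution $N$, and let $1\le v\le T/4$.

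(i) If the point rests at $1/2$, any two consecutive errors add up to at least $1/N$. The total error is $\Omega(T/N)$.

(ii) Let the point make $\lfloor v\rfloor$ evenly spaced jumps between 0 and 1, and let $N\ge4$. The $j$-th guesses before and after a jump differ by less than $2j/N$. Their errors add up to at least $1/2$ as long as $j$ is at most $N/4$ and at most half the spacing. The total error is $\Omega(v\min(N,T/v))$.

For every $N$, one of these two bounds is $\Omega(\sqrt{vT})$.

## III. STOCHASTIC POINT LOCATION WITH UNKNOWN EFFECTIVENESS

The walk of [1] does not use the value of $p$. In an exact environment we can also do without it, because a guess at 0 has a known correct answer and so measures the environment.

**Theorem III**

For every $\varepsilon>0$ there is a randomized scheme, depending only on $\varepsilon$, with the following property. For each $p\in(1/2,1)$ there is $C'=C'(p,\varepsilon)$ such that, in every exact environment of effectiveness $p$ and for all $T\ge2$,
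$$E[L_T]\le\frac{1+\varepsilon}{D(p)}\,E[VK]+C'\,(E[V]+\ln^2T).$$
If the point is at rest, then $E|\lambda(t)-\lambda^*|\to0$.

**Proof :**

Choose $\eta>0$ with $(1+\eta)^6\le1+\varepsilon$. The function $D$ is an increasing bijection from $(1/2,1)$ to $(0,\infty)$, so we may define $p_j$, for $j\in\mathbb Z$, by $D(p_j)=(1+\eta)^j$.

Each even step $t$ is independently made a *probe* with probability $(\ln t)/t$. At a probe we guess 0. Let $\hat p$ be the fraction of probes so far that were answered $+1$. On all other steps we run $\mathcal A(p_j,\eta)$ for a current index $j$, initially 0.

Suppose that after a probe $\hat p\in(1/2,1)$ but $\hat p\notin[p_{j+1},p_{j+4}]$. We then replace $j$ by the index with $p_{j+2}\le\hat p<p_{j+3}$, and start the corresponding scheme afresh. These restarts divide time into *epochs*.

Let $p_i\le p<p_{i+1}$, and let $\Omega=(p_{i-1},p_{i+1})$. Call $j$ *good* if $i-4\le j\le i-1$. A good index has $p_j\le p$ and
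$$\frac{1+\eta}{D(p_j)}\le\frac{1+\varepsilon}{D(p)}. \tag{13}$$
After any probe with $\hat p\in\Omega$, the index is good. If that probe causes a restart, then $j\in\{i-3,i-2\}$, so $[p_{j+1},p_{j+4}]$ contains $\Omega$.

Let $\tau$ be the first probe time from which $\hat p$ stays in $\Omega$. The answers to probes are independent, each being $+1$ with probability $p$. The expected number of probes up to time $t$ is of order $\ln^2t$. Chernoff bounds give $\Pr(\tau>t)=O(e^{-c\ln^2t})$ for some $c=c(p,\varepsilon)>0$, so $E[\tau]$ is bounded in terms of $p$ and $\varepsilon$. After $\tau$ the index is good and there is at most one restart. There are thus at most $\tau+2$ epochs.

The probes cost $O(\ln^2T)$ in expectation. The epochs whose index is not good cost at most $\tau$.

For any epoch, consider its non-probe steps up to time $T$. Let $\delta'$ range over the displacements of the point between consecutive such steps, and let $V'$ be their sum. If the index is good, condition on the past at the start of the epoch. Apply Theorem I with horizon $T$ to these steps, continued with the point at rest. By (13), their expected error is at most the expectation of
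$$\frac{1+\varepsilon}{D(p)}\sum\delta'\ln\frac{T\delta'}{V'}+C(1+V'), \tag{14}$$
where $C$ is the largest of the constants for the four good indices.

Expression (14) is nonnegative, so we may sum it over all epochs. The last terms add up to at most $C(\tau+2+V)$. For the first terms assume $V>0$, and put $f(x)=x\ln^+(Tx/V)$. In each epoch,
$$\sum\delta'\ln\frac{T\delta'}{V'}\le\sum f(\delta')+V'\ln\frac V{V'}.$$
The function $f$ is increasing and convex, and $f(x+y)\le f(x)+f(y)+(x+y)\ln2$. Probes are never adjacent, so each $\delta'$ is bounded by one $\delta_t$ or by a sum of two, and no $\delta_t$ is used twice. Over all epochs, therefore,
$$\sum f(\delta')\le\sum_tf(\delta_t)+V\ln2\le VK+2V.$$
At most two epochs extend beyond $\tau$, and each has $V'\ln(V/V')\le V/e$. The others have $V'\ln(V/V')\le V'\ln T+1/e$, and their values of $V'$ add up to at most $\tau$. They contribute $O(\tau\ln T)$. Taking expectations proves the first assertion.

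If the point is at rest, (14) reduces to $C$. The expected total error on non-probe steps is then bounded independently of $T$. The probability of a probe at time $t$ tends to zero, and the second assertion follows. ∎

## IV. THE ERROR-FREE ENVIRONMENT

As $p\to1$ the constant $1/D$ tends to zero, so Theorem II does not give the order of the error at $p=1$. Without faulty answers the stride can safely grow much faster, and only overshooting limits it. The scheme of this section is tuned to $T$ and $v$.

**Theorem IV**

Let $\Lambda=\ln(T/v)$. As $\Lambda\to\infty$, uniformly in $v\ge1$,
$$R_1(T,v)=(1+o(1))\,\frac{v\Lambda}{\ln\Lambda}.$$

**Proof :**

*Upper bound.* Put $G=\Lambda/\ln^2\Lambda$, and start from $(c_1,s_1,\sigma_1)=(1/2,1,+1)$. At step $t$ guess the point of $[0,1]$ nearest to $z=c_t+\sigma_ts_t$. The step succeeds, written $I_t=1$, if $z\in[0,1]$ and the answer is $\sigma_t$. The next state is
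$$(z,\ \min(1,Gs_t),\ \sigma_t)\ \text{ after a success},\qquad (c_t,\ \max(v/T,s_t/2),\ -\sigma_t)\ \text{ otherwise}.$$

Let $d_t=|\lambda^*(t)-c_t|$ and $S=\sum_{t\le T}s_t$. All answers are correct, so $d_{t+1}\le d_t+\delta_t-I_ts_t$, and hence $\sum I_ts_t\le1+V$. It follows that $S\le1+v+S/2+G(1+V)$. Thus $E[S]=O(Gv)$.

A *run* is a maximal interval of steps on which $d_t>s_t$ and $\lambda^*(t)-c_t$ has constant sign. Every step of a run succeeds, except possibly the first. Since $v/T\le s_t<1$ in a run, its length is at most $W=2+\Lambda/\ln G$.

Let a run start at $t_0$, where necessarily $t_0\ge2$. If step $t_0-1$ is in no run, then $d_{t_0}\le s_{t_0-1}+\delta_{t_0-1}$. Otherwise $\lambda^*(t_0-1)$ and $\lambda^*(t_0)$ lie on opposite sides of $c_{t_0}$, and $d_{t_0}\le\delta_{t_0-1}$. For $t$ in the run we also have $s_{t_0-1}\le4s_t$, so
$$d_t\le4s_t+\delta_{t_0-1}+\dots+\delta_{t-1}.$$
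Outside runs $d_t\le s_t$. Hence
$$L_T\le\sum_t(d_t+s_t)\le5S+WV,$$
whose expectation is at most $(1+o(1))\,v\Lambda/\ln\Lambda$.

*Lower bound.* Fix $\varepsilon\in(0,1/4)$, let $\Lambda$ be large, and put
$$B=\Big\lfloor\frac{(1-\varepsilon)\Lambda}{\ln\Lambda}\Big\rfloor,\qquad n=\lfloor T/B\rfloor,\qquad \alpha=\frac{2(1-\varepsilon)v}n,\qquad \eta=\frac\alpha{\Lambda\ln\Lambda}.$$
Then $\alpha\to0$ and $\ln(1/\eta)=(1+o(1))\Lambda$.

Use $n$ blocks of $B$ steps. Just before each block, the point moves a distance $\Delta$ toward the farther endpoint, independently of the past. The law of $\Delta$ has mass $\alpha$ at $1/2$, density $\eta/x^2$ on $(2\eta,1/2)$, and its remaining mass at 0. Thus
$$E[V]\le n\big(\alpha/2+\eta\ln(1/\eta)\big)\le v.$$

Fix a block, and condition on the past and on the coins of the mechanism. Measure guesses from the old position, in the direction of the move. Let $x_1,\dots,x_B$ be the guesses made if every answer in the block points onward. Put $M_0=2\eta$ and $M_u=\max(M_{u-1},x_u)$. Whenever $\Delta>M_{u-1}$, the $u$-th guess is $x_u$.

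If $M_B<\varepsilon$, the event $\Delta=1/2$ alone gives expected error at least $\alpha B(1/2-\varepsilon)$.

Otherwise let $U$ be the first index with $M_U\ge\varepsilon$. For $1\le u\le U$, the event $M_{u-1}<\Delta\le2M_{u-1}$ has probability $\eta/(2M_{u-1})$. On this event the error at step $u$ is at least $M_u-2M_{u-1}$. The expected error in the block is therefore at least
$$\frac\eta2\sum_{u=1}^{U}\frac{M_u}{M_{u-1}}-\eta B\ \ge\ \frac{\eta B}2\Big[\Big(\frac\varepsilon{2\eta}\Big)^{1/B}-3\Big].$$
Here we appended $B-U$ ratios equal to 1 and used the inequality of arithmetic and geometric means. Now $(\varepsilon/2\eta)^{1/B}=\Lambda^{(1+o(1))/(1-\varepsilon)}$, while $\alpha=\eta\Lambda\ln\Lambda$. So the right side exceeds $\alpha B$ for large $\Lambda$.

In both cases the block costs at least $\alpha B(1/2-\varepsilon)$. The total is at least $(1-\varepsilon)(1-2\varepsilon)vB$, and $\varepsilon$ was arbitrary. ∎

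## V. CONCLUSIONS

We have extended the asymptotic optimality theorem of [1] to a point that moves arbitrarily, and we have found the minimax total error to leading order for $v\ge1$ and $T/v\to\infty$. It is $v\ln(T/v)/D$ for each fixed $p\in(1/2,1)$, and $v\ln(T/v)/\ln\ln(T/v)$ for $p=1$. With faulty answers, the leading term can be approached within any factor $1+\varepsilon$ without knowing the horizon or the motion.

Unlike the original walk, $\mathcal A(p,\varepsilon)$ is not a finite automaton, and our constant $C(p,\varepsilon)$ grows very quickly as $\varepsilon\to0$. We have not determined the second-order term of $R_p(T,v)$. We also do not know whether the term $\ln^2T$ in Theorem III can be removed.
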